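# The worst-case cost of matching before a Difference in Differences analysis when the latent confounder is not normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluations of school policies often match on past test scores before a Difference in Differences (DiD) analysis. Ham and Miratrix showed that, for a normal latent confounder, such matching removes a share of the latent imbalance equal to the reliability of the scores. Averaging over students makes normal errors plausible, but gives no reason for the confounder to be normal. We ask whether a normal confounder is the best case, the worst case, or neither.

Let $\sigma^2$ be the variance of the normal error with which the pre-treatment outcomes measure the confounder, and let $\gamma$ bound the slope of the log-odds of treatment. Normal confounders can leave an imbalance of up to $\gamma\sigma^2$ after matching. We show that the supremum over all confounder distributions and selection rules is $\{1+\kappa(\gamma\sigma)\}\gamma\sigma^2$, where $0<\kappa\le1$. As $d\to0$, the excess $\kappa(d)$ has exact order $e^{-\pi^2/d^2}$, and lattice-valued confounders attain this order. The bound $2\gamma\sigma^2$ holds for all sub-Gaussian errors, and the constant 2 is sharp.

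If the groups instead differ by a location shift, the normal confounder is nearly the best case under weak confounding. Matching can then overshoot, but it never increases the imbalance. We derive a guideline for when to match and apply it to a study of principal turnover.

## 1 Introduction

Schools that lose a principal tend to differ from those that do not. To estimate the effect of turnover, Bartanen et al. (2019) therefore matched schools on earlier achievement before applying DiD. This design has a known drawback. Earlier outcomes are noisy, so the matched controls regress toward their own mean, which can bias an otherwise valid comparison (Daw and Hatfield, 2018).

Ham and Miratrix (2024), hereafter HM, quantified this trade-off in a linear model with a latent confounder. They found that matching multiplies the latent imbalance by $1-r$, where $r$ is the reliability of the pre-treatment outcomes. Their calculation takes both the errors and the confounder to be normal. The errors are largely averages over students, whereas the confounder describes schools, which may be skewed or fall into distinct types. We ask how much bias matching can leave when the confounder has an arbitrary distribution, and where the normal distribution lies in that range.

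Earlier work falls into three groups. The first compares matching with DiD (Chabé-Ferret, 2015; Ding and Li, 2019; Park and Sasaki, 2026). Closest to our question, Ge and Ham (2025) drop normality from the HM model, but obtain explicit formulas by assuming that the conditional means keep their linear, normal-theory form.

The second group gives conditions under which adjusting for a noisy confounder helps (Ogburn and VanderWeele, 2012; Peña, 2020). For continuous confounders, Zhang and Lee (2024) show under monotonicity assumptions that the adjusted contrast lies between the crude and true ones. They do not bound how much of the crude bias is removed.

The third group quantifies the remaining bias, either in linear models (Cochran and Rubin, 1973) or by a small-error expansion at a fixed smooth distribution (Battistin and Chesher, 2014).

Our bounds are sharp, hold at every noise level, and require no linear conditional means, monotone selection or smooth density. Section 3 separates two assumptions that hold together in the normal model, smooth selection and a location shift. Section 4 shows that the normal confounder is almost the worst case under the first and, for weak confounding, almost the best case under the second. Section 5 treats several confounders. Sections 6 and 7 give a guideline and return to the application. Proofs are in the appendices.

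## 2 Empirical Setting: Principal Turnover

HM reanalyzed the Missouri data of Bartanen et al. (2019), which have seven covariates and six pre-treatment outcomes. The reported effect of turnover on mathematics scores is about $-0.035$. HM estimated a reliability of $0.937$, so their model says that matching on past scores leaves only 6.3% of the latent imbalance. We want to know whether a differently shaped confounder, measured equally reliably, could leave enough to explain the whole effect.

## 3 A Working Model with an Arbitrary Confounder

### 3.1 The Outcome Model

We keep HM's outcome equation and suppress the unit index:

$$Y_t(0)=\beta_{0,t}+\beta_{\theta,t}\theta+\vec\beta_{x,t}^{\top}\mathbf X+\epsilon_t,\qquad t=0,\dots,T.$$

The treatment $Z\in\{0,1\}$ affects only period $T$, and $\tau$ is the average effect on the treated. The covariates $\mathbf X$ are observed and the confounder $\theta$ is not. Both have finite means.

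The errors are independent of each other and of $(\theta,\mathbf X,Z)$. They are sub-Gaussian, meaning $Ee^{a\epsilon_t}\le e^{a^2\sigma_E^2/2}$ for all real $a$. By *normal errors* we mean $\epsilon_t\sim N(0,\sigma_E^2)$.

Write $\mathbf Y^T=(Y_0,\dots,Y_{T-1})$, and assume that some pre-treatment slope $\beta_{\theta,t}$ is nonzero. The history measures $\theta$ through

$$S=\frac{\sum_{t<T}\beta_{\theta,t}(Y_t-\beta_{0,t}-\vec\beta_{x,t}^\top\mathbf X)}{\sum_{t<T}\beta_{\theta,t}^2}=\theta+U,\qquad \sigma^2=\frac{\sigma_E^2}{\sum_{t<T}\beta_{\theta,t}^2}.$$

The noise $U$ satisfies $Ee^{aU}\le e^{a^2\sigma^2/2}$, and it is $N(0,\sigma^2)$ under normal errors. In that case a confounder with variance $\sigma_\theta^2$ has reliability $r=\sigma_\theta^2/(\sigma_\theta^2+\sigma^2)$.

### 3.2 Two Forms of Confounding

We consider each of the following assumptions separately.

**Assumption 1 (Smooth selection).** For some $\gamma>0$, the log-odds $\ell(\theta,\mathbf x)=\operatorname{logit}P(Z=1\mid\theta,\mathbf X=\mathbf x)$ satisfy $|\ell(\theta,\mathbf x)-\ell(\theta',\mathbf x)|\le\gamma|\theta-\theta'|$.

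**Assumption 2 (Location shift).** There are no covariates, and the treated law of $\theta$ is the control law translated by $\delta\ne0$.

Assumption 1 places no restriction on the joint law of $(\theta,\mathbf X)$. HM's normal model without covariates satisfies both assumptions, with $\gamma=|\delta|/\sigma_\theta^2$.

### 3.3 The Matched Estimators

Like HM, we study perfect matching in the population. Let $E_z$ denote expectation given $Z=z$. The latent imbalances left by matching on $\mathbf X$, and on $(\mathbf X,\mathbf Y^T)$, are

$$\tilde\delta=E_1\theta-E_1[E_0(\theta\mid\mathbf X)],\qquad \delta_M=E_1\theta-E_1[E_0(\theta\mid\mathbf X,\mathbf Y^T)].$$

Assume $\beta_{\theta,T}\neq0$, and let $s$ be the average pre-treatment slope of $\theta$ divided by $\beta_{\theta,T}$. The outcome equation gives the biases of the two matched DiD estimators:

$$B^{\mathbf X}=\beta_{\theta,T}(1-s)\tilde\delta,\qquad B^{\mathbf X,\mathbf Y}=\beta_{\theta,T}\delta_M.\tag{1}$$

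In the normal model with $\delta>0$, HM's Theorem 5.2 can be written in two ways:

$$\delta_M=\delta(1-r)=\gamma\sigma^2r.\tag{2}$$

## 4 The Worst-Case Bias

Both forms of Equation (2) survive if we replace $r$ by an average regression slope.

**Definition 4.1 (Effective reliability).** Let $\theta\sim P$, let $S=\theta+U$ with $U\sim N(0,1)$ independent of $\theta$, and let $m(y)=E(\theta\mid S=y)$. For $d\ne0$, define

$$R_P(d)=\frac{E[m(S+d)-m(S)]}{d},\qquad \kappa(d)=\sup_PR_P(d)-1.$$

Reflecting $P$ shows that $\kappa(-d)=\kappa(d)$. For normal $P$ we have $R_P(d)=r<1$. Thus $\kappa$ measures how far any confounder can go beyond all normal ones.

**Theorem 4.1 (Bias under smooth selection).** Suppose Assumption 1 holds.

(a) For sub-Gaussian errors,
$$|B^{\mathbf X,\mathbf Y}|\le 2|\beta_{\theta,T}|\gamma\sigma^2.$$

(b) For normal errors,
$$|B^{\mathbf X,\mathbf Y}|\le\{1+\kappa(\gamma\sigma)\}\,|\beta_{\theta,T}|\gamma\sigma^2.$$
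For every $\gamma$ and $\sigma$, this bound is the supremum over all laws of $(\theta,\mathbf X)$ and all selection rules satisfying the assumption.

The proof is in Appendix A. If the average squared pre-treatment slope stays away from zero, then $\sigma^2=O(1/T)$. The $1/T$ rate of the normal model therefore holds uniformly over all confounders, even though the noise in $S$ has size $1/\sqrt T$.

### 4.1 The Price of Non-Normality

Our main result determines the size of $\kappa$.

**Theorem 4.2 (Excess over the normal model).**

(a) For all $d>0$ we have $0<\kappa(d)\le1$, and $\kappa(d)\to1$ as $d\to\infty$.

(b) There is an absolute constant $C$ such that, as $d\to0$,
$$\{e^{-1}-o(1)\}\,e^{-\pi^2/d^2}\le\kappa(d)\le Ce^{-\pi^2/d^2}.$$

(c) If $0<d\le1/2$, then $\kappa(d)<2\times10^{-6}$.

The proof is in Appendix B. By part (a), some confounder is always worse than every normal one, and the constant 2 in Theorem 4.1(a) cannot be lowered. By part (c), the difference is negligible unless the log-odds can change by more than one half across one standard error of measurement.

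The number $\pi^2$ comes from a resonance. By Tweedie's formula, an observed score regresses toward nearby regions of high density (Das and Mulder, 1983; Efron, 2011). Suppose the density has a ripple of frequency $\omega$. A displacement of more than half a period, $\omega d>\pi$, puts a score closer to the next crest, so regression carries it further away. Normal noise damps the ripple by $e^{-\omega^2/2}$, and the effect is quadratic in its amplitude. A lattice with spacing just under $2d$ therefore gives an excess of order $e^{-\pi^2/d^2}$. Most of the proof consists of showing that no distribution does better by more than a constant factor.

### 4.2 Location Shift Case

**Theorem 4.3 (Bias under a location shift).** Suppose Assumption 2 holds with normal errors, and let $P$ be the control law of $\theta/\sigma$. Then $\delta_M=\delta\{1-R_P(\delta/\sigma)\}$, and the following bounds are sharp:

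$$-\kappa(\delta/\sigma)\le\frac{\delta_M}{\delta}\le1.$$

For every fixed reliability $r\in(0,1)$, the ratio can approach $1$ at any given $\delta$, and it can approach $-1$ as $|\delta|/\sigma\to\infty$.

In particular $|\delta_M|\le|\delta|$. HM observed in the normal model that the matched estimator is no more biased than the difference in means, and this remains true for every confounder. The monotonicity results of Zhang and Lee (2024) do not give this conclusion. A shifted density need not produce a monotone propensity score, and the bias here can change sign.

### 4.3 Fixed Reliability Case

For weak confounding we can also compare distributions that have the same reliability.

**Theorem 4.4 (The normal confounder is nearly extremal).** Assume normal errors and no covariates, and let $r<1$ be the reliability in the treated group. Put $d=\gamma\sigma$ under Assumption 1 and $d=|\delta|/\sigma$ under Assumption 2. Suppose that $d\le1/2$ and

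$$\xi:=0.7d+\frac{d^2}{3}\log\frac{2}{1-r}\le1.$$

Then

$$|\delta_M|\le\gamma\sigma^2\{r+\xi(1-r)\}\quad\text{under Assumption 1},$$

$$\delta_M/\delta\ge(1-\xi)(1-r)\quad\text{under Assumption 2}.$$

By Equation (2), the normal confounder gives equality in both bounds when $\xi$ is replaced by zero.

### 4.4 Takeaways

The meaning of the reliability formula depends on what the analyst holds fixed.

1. For a given strength of selection, the worst normal confounder is essentially the worst confounder when $\gamma\sigma\le1/2$. It is always within a factor of two.
2. For a given small shift, the normal formula is optimistic. Even a highly reliable outcome may remove almost none of the imbalance, although it cannot enlarge it.

## 5 Multivariate Confounders

Now let $\theta\in\mathbb R^q$, so that $\delta$, $\delta_M$ and the slopes $\vec\beta_{\theta,t}$ are vectors. Suppose that

$$G=\sigma_E^{-2}\sum_{t<T}\vec\beta_{\theta,t}\vec\beta_{\theta,t}^\top$$

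is invertible. The matrix $G^{-1}$ takes the place of $\sigma^2$.

**Theorem 5.1 (Bias with several confounders).**

(a) If the errors are sub-Gaussian and $\ell(\theta,\mathbf x)=\alpha(\mathbf x)+\vec\gamma^\top\theta$, then
$$\big|B^{\mathbf X,\mathbf Y}-\vec\beta_{\theta,T}^\top G^{-1}\vec\gamma\big|\le\big(\vec\beta_{\theta,T}^\top G^{-1}\vec\beta_{\theta,T}\big)^{1/2}\big(\vec\gamma^\top G^{-1}\vec\gamma\big)^{1/2}.$$

(b) If the errors are normal and Assumption 2 holds, then $\delta_M^\top G\,\delta_M\le\delta^\top G\,\delta$.

Part (b) says that matching may rotate the imbalance but cannot lengthen it. Among smooth independent errors, this property characterizes normality.

**Theorem 5.2 (Normal errors are necessary).** Let $q=T=2$ and $\mathbf Y^T=\theta+\epsilon$. Suppose the two errors are independent, with densities $e^{-V_1}$ and $e^{-V_2}$ and all exponential moments finite. Suppose each $V_j''$ is bounded and continuous. If some inner-product norm satisfies $\|\delta_M\|\le\|\delta\|$ for every shift $\delta$ and every two-point control law, then both errors are normal.

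These theorems are proved in Appendices A and C.

## 6 Deciding When to Match

HM's Lemma 5.3 recommends matching on pre-treatment outcomes when $r>1-|1-s|$. Equation (1) and Theorem 4.1 give a sufficient condition that holds for every confounder.

**Guideline 1 (Matching under smooth selection).** Choose a bound $\gamma$ and set $r^*=|\tilde\delta|/(|\tilde\delta|+\gamma\sigma^2)$. Matching on $\mathbf Y^T$ in addition to $\mathbf X$ does not increase the absolute bias if

$$r^*\ge\frac{c}{c+|1-s|}.$$

Here $c=1+\kappa(\gamma\sigma)$ for normal errors and $c=2$ for sub-Gaussian errors.

In the normal model, with $\gamma$ equal to the absolute slope of the log-odds, $r^*$ is the reliability. When $c\approx1$, the threshold agrees with HM's to first order in $|1-s|$. Outside that model, $\gamma$ should be treated as a sensitivity parameter.

Under Assumption 2, reliability gives no such guarantee. By Theorem 4.3, matching is at least as good as unmatched DiD for all confounders of a given reliability if and only if $s\le0$ or $s\ge2$.

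## 7 Application: Principal Turnover Revisited

We use HM's year-averaged estimates and ignore their sampling error. With the residualized confounder scaled to unit variance, they are $\beta_{\theta,T}=0.58$, $\tilde\delta=-0.11$, $r=0.937$ and $s=0.936$. They imply $\sigma^2\approx0.067$, and the normal model suggests $\gamma=0.11$.

| Assumption on the confounder | Absolute bias |
|---|---|
| Normal | 0.0040 |
| Arbitrary, smooth selection with $\gamma=0.11$ | at most 0.0043 |
| Arbitrary, location shift of size 0.11 | at most 0.064 |

*Table 1: Bias after perfect matching on past scores, with normal errors. The last row treats the residualized problem as having no covariates.*

For any confounder to produce a bias of $0.035$ under smooth selection, Theorem 4.1 requires $\gamma\ge0.89$. That is about eight times the slope implied by the normal fit. Knowing only the size of the shift and the reliability, by contrast, does not exclude such a bias.

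Guideline 1 asks for $r^*\ge0.940$, slightly above the estimate of $0.937$. We therefore cannot certify that adding past scores improved on matching on covariates alone. HM also found this decision close, with 53% of their bootstrap samples favoring it.

## 8 Concluding Remarks

We have found the worst-case bias of matching on pre-treatment outcomes when the latent confounder is unrestricted. Under moderate, smooth selection and normal errors, it exceeds the worst normal case by an exponentially small fraction. Under a location shift, reliability need not reflect the benefit of matching, but matching never enlarges the imbalance.

Some questions remain. We determine $\kappa(d)$ only up to a constant factor as $d\to0$. We expect $e^{-1}$ to be the correct constant but have not proved it. We also retain HM's assumptions of perfect matching and of selection that does not depend on the transitory errors.

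## Appendix A: Proofs of the General Bounds

We rescale $\theta$ so that $\sigma=1$. In the multivariate case we multiply it by $G^{1/2}$.

### A.1 A tilting lemma

The next argument resembles the variational bounds on selection bias of Russo and Zou (2016).

**Lemma A.1.** Let $U\in\mathbb R^q$ satisfy $Ee^{t^\top U}\le e^{\|t\|^2/2}$ for all $t$. For any $\sigma$-field $\mathcal G$, put $\Lambda(t)=\log E(e^{t^\top U}\mid\mathcal G)$. Then $\|E\nabla\Lambda(t)-t\|\le\|t\|$.

*Proof.* The hypothesis implies $EU=0$. Two applications of Jensen's inequality show that $\Lambda(t)$ is integrable, with $0\le E\Lambda(t)\le\|t\|^2/2$. Since $\Lambda$ is convex, its gradient is also integrable. Put $w=E\nabla\Lambda(t)$. Convexity gives

$$\tfrac12\|w\|^2\ge E\Lambda(w)\ge E\Lambda(t)+(w-t)^\top w\ge\|w\|^2-t^\top w.$$

Thus $\|w\|^2\le2t^\top w$, which is the claim. ∎

### A.2 Identities for normal errors

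In the setting of Definition 4.1, let $f$ be the density of $S$ and put $\psi=-f'/f$. Completing the square gives

$$E(e^{tU}\mid S=y)=e^{t^2/2}f(y-t)/f(y).\tag{3}$$

This relation between tilts and shifts also underlies the conditional scores of Stefanski and Carroll (1987). Differentiating its logarithm at $t=0$ gives Tweedie's formulas,

$$m(y)=y-\psi(y),\qquad m'(y)=1-\psi'(y)=\operatorname{Var}(U\mid S=y)\ge0.\tag{4}$$

With $\mathcal G=\sigma(S)$ we have $\Lambda'(t)=t+\psi(S-t)$. Since $E\psi(S)=0$,

$$E\Lambda'(t)=tR_P(-t),\qquad E\psi(S+d)=d\{1-R_P(d)\}.\tag{5}$$

Lemma A.1 now gives $0\le R_P\le2$.

Let $P_n$ be $P$ conditioned on $[-n,n]$. The corresponding $f_n$ and $m_n$ converge pointwise to $f$ and $m$. The integrand defining $R_P$ is nonnegative by (4), so Fatou's lemma gives $\liminf R_{P_n}(d)\ge R_P(d)$. Compactly supported laws therefore suffice in the definition of $\kappa$.

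Finally, under normal errors, the part of the pre-treatment error vector orthogonal to the slopes is independent of $(\theta,\mathbf X,Z,U)$. Conditioning on $(\mathbf X,\mathbf Y^T,Z)$ thus gives the same law of $\theta$ as conditioning on $(\mathbf X,S,Z)$.

### A.3 Proof of Theorem 4.1

After rescaling, the Lipschitz constant is $d=\gamma\sigma$. Let $\mathcal G=\sigma(\mathbf X,\mathbf Y^T)$ and compute $\Lambda$ in the treated group. Since $S=\theta+U$ is $\mathcal G$-measurable and $E_1U=0$,

$$\delta_M=E_1[E_0(U\mid\mathcal G)].$$

By Bayes' rule, the conditional law of $U$ among controls is the treated conditional law reweighted by $w(U)=e^{-\ell(S-U,\mathbf X)}$. For fixed $S$ and $\mathbf X$, the function $e^{du}/w(u)$ is nondecreasing and $e^{-du}/w(u)$ is nonincreasing. Reweighting a law by a nondecreasing function cannot lower its mean, so

$$\Lambda'(-d)\le E_0(U\mid\mathcal G)\le\Lambda'(d).\tag{6}$$

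Taking expectations and using Lemma A.1 gives $|\delta_M|\le2d$. In the original units this is $2\gamma\sigma^2$, which proves (a).

For normal errors, apply (5) to the treated law of $\theta$ given $\mathbf X$, and then average over $\mathbf X$. By (6), $|\delta_M|\le d\{1+\kappa(d)\}$.

For sharpness, omit the covariates. Take any compactly supported treated law $P$, and let the control law be proportional to $e^{-d\theta}P(d\theta)$. The log-odds are then linear with slope $d$. The upper bound in (6) is an equality, so $\delta_M=dR_P(-d)$. Taking the supremum over $P$ proves (b). ∎

### A.4 Proof of Theorem 4.3

Let $d=\delta/\sigma$, which we may take to be positive. If $S$ has the control law, then $S+d$ has the treated law. Hence

$$\delta_M=d+Em(S)-Em(S+d)=d\{1-R_P(d)\}.$$

The bounds follow from $0\le R_P(d)\le1+\kappa(d)$. The lower bound in the theorem is sharp by the definition of $\kappa$.

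Now fix $v=r/(1-r)$. For large $a$, let $P$ put mass $p\le1/2$ at $a$ and mass $1-p$ at $0$, where $p(1-p)a^2=v$. This law has reliability $r$, and

$$m(y)=a\operatorname{expit}\{a(y-a/2)+\operatorname{logit}p\}.$$

As $a\to\infty$, we have $\operatorname{logit}p=-2\log a+O(1)$ and $Em(S)=pa\to0$.

If $d$ is fixed and $a\to\infty$, then

$$Em(S+d)\le pa+a\Pr(U+d>a/4)+ae^{-a^2/4}\to0,$$

so $R_P(d)\to0$.

If $a=cd$ with $0<c<2$ and $d\to\infty$, then $m(U+d)/a\to1$ in probability. Hence $\liminf R_P(d)\ge c$, and $c$ can be taken arbitrarily close to 2. ∎

The last calculation also shows that $\kappa(d)\to1$ as $d\to\infty$.

### A.5 Proof of Theorem 5.1

Define $S=\sigma_E^{-2}G^{-1}\sum_{t<T}\vec\beta_{\theta,t}(Y_t-\beta_{0,t}-\vec\beta_{x,t}^\top\mathbf X)=\theta+U$. Then $G^{1/2}U$ satisfies the hypothesis of Lemma A.1. Let $\Lambda$ refer to this vector.

For (a), the Bayes calculation in Section A.3 gives $G^{1/2}\delta_M=E_1\nabla\Lambda(t)$ with $t=G^{-1/2}\vec\gamma$. Apply Lemma A.1, take the inner product with $G^{-1/2}\vec\beta_{\theta,T}$, and use the Cauchy–Schwarz inequality.

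For (b), compute $\Lambda$ in the control group and put $t=-G^{1/2}\delta$. Equation (3) and Tweedie's formula hold in $\mathbb R^q$ with $\psi=-\nabla\log f$. In the rescaled coordinates, the matched imbalance is $E\psi(S-t)=E\nabla\Lambda(t)-t$. By Lemma A.1 its norm is at most $\|t\|$. ∎

## Appendix B: Proofs of Theorems 4.2 and 4.4

Fix $P$, with $f$ and $\psi$ as in Section A.2. Functions inside an expectation are evaluated at $S$ unless another argument is shown. The letter $C$ denotes absolute constants that may change from line to line. Put

$$I=E\psi^2,\qquad J=E\psi'^2,\qquad K=E\psi^4,\qquad\lambda=J/I.$$

Each ratio $f^{(k)}/f$ is a conditional expectation of a polynomial in $U$, so it has all moments. Integration by parts therefore gives $E(\psi h)=Eh'$ whenever $h$ is a polynomial in $\psi$ and its derivatives. Since $\psi'\le1$,

$$E\psi^{2k+2}=(2k+1)E(\psi^{2k}\psi')\le(2k+1)E\psi^{2k}.\tag{7}$$

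In particular, $I\le1$, $K\le3I$, $E\psi^6\le5K$ and $E\psi^8\le35K$.

### B.1 Three lemmas

The first lemma expresses $1-R_P$ through the frequencies in $u=\sqrt f$. Let $\hat u$ be the unitary Fourier transform of $u$. Since $4\int u'^2=I$, the function $4\omega^2|\hat u(\omega)|^2/I$ is a probability density. Let $W$ have this density, and write $\operatorname{sinc}x=(\sin x)/x$.

**Lemma B.1.** We have $EW^2\le\lambda$. For $0<d\le1/2$,

$$\left|\frac{1-R_P(d)}{I}-E\operatorname{sinc}(dW)\right|\le0.401\,d\sqrt{K/I}\le0.7d.$$

*Proof.* By Plancherel's theorem and the equality in (7),

$$I\,EW^2=4\int u''^2=E(\psi'-\psi^2/2)^2=J-K/12\le J.$$

Put $D(y)=u(y-d)-u(y)$, so that $f(y-d)=D(y)^2+2u(y)u(y-d)-f(y)$. Using $\psi u=-2u'$ and $E\psi=0$,

$$E\psi(S+d)=-4\int u'(y)u(y-d)\,dy+\int\psi D^2=dI\,E\operatorname{sinc}(dW)+\int\psi D^2.$$

It remains to bound the last term. Since $D(y)^2\le d\int_0^du'(y-x)^2\,dx$,

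$$\int|\psi|D^2\le\frac d4\int_0^dE\{\psi(S)^2|\psi(S+x)|\}\,dx.$$

For $x\ge0$, the inequality $\psi'\le1$ gives $f(y)\le f(y+x)e^{x\psi(y)+x^2/2}$. Apply this to one factor $\sqrt{f(y)}$ and use Cauchy–Schwarz to obtain

$$E\{\psi(S)^2|\psi(S+x)|\}\le\sqrt I\,\big\{e^{x^2/2}E(\psi^4e^{x\psi})\big\}^{1/2}.$$

Applying (7) to each term of the power series of $\cosh$ gives

$$E(\psi^4e^{x\psi})\le2E\{\psi^4\cosh(x\psi)\}\le\tfrac23K\,E\{U^4\cosh(xU)\}.$$

The last expectation is $(3+6x^2+x^4)e^{x^2/2}\le3(1+x^2)^2e^{x^2/2}$. Therefore

$$\int|\psi|D^2\le\frac d4\sqrt{2IK}\int_0^d(1+x^2)e^{x^2/2}\,dx=\frac{\sqrt2}{4}d^2e^{d^2/2}\sqrt{IK}.$$

Divide by $dI$, and use (5), $\sqrt2e^{1/8}/4<0.401$ and $K\le3I$. ∎

The second lemma shows that high frequencies force $I$ to be exponentially small. It rests on the log-convexity of Fisher information along the heat flow, conjectured by Cheng and Geng (2015) and proved by Ledoux, Nair and Wang (2021). We include a short derivation of that fact.

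**Lemma B.2.** We have $\lambda\le2\log(2/I)$. If $\lambda\ge1$, then $I\le\lambda e^{1-\lambda}$.

*Proof.* Let $I(t)$ be the Fisher information of $\theta+\sqrt t\,U$, and for now let $\psi$ refer to the density of that variable. In our notation, Lemma 1 and Theorem 1 of Cheng and Geng (2015) state that

$$I'(t)=-E\psi'^2,\qquad I''(t)=EQ^2+\tfrac1{45}E\psi^6,\qquad Q=2\psi\psi'-\psi''-\tfrac13\psi^3.$$

They assume that $\theta$ has a density. This is no restriction, since we can start the flow at any small positive time.

Integration by parts gives $E\psi^4=3E(\psi^2\psi')$ and $E(\psi^2\psi')=E\psi'^2+E(\psi\psi'')$. Hence $E(\psi Q)=E\psi'^2$. By Cauchy–Schwarz, $I'(t)^2\le I(t)I''(t)$, so $\log I(t)$ is convex.

Its tangent at $t=1$ gives $Ie^{\lambda(1-t)}\le I(t)$. Rescaling the bound $I\le1$ gives $I(t)\le1/t$. Taking $t=1/2$ and $t=1/\lambda$ proves the two claims. ∎

The third lemma shows that the error in Lemma B.1 is smaller when low frequencies are rare. This is what gives the exact order of $\kappa$, beyond the exponent.

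**Lemma B.3.** Let $\eta=\Pr(|W|\le1/d)$. Then $\sqrt{K/I}\le\sqrt{5\eta}+Cd$.

*Proof.* We first show that $E(\psi^4\psi'^2)\le CK$. By Jensen's inequality and (3),

$$\operatorname{Var}(U\mid S=y)^4\le E(U^8\mid S=y)\le8!\,E(\cosh U\mid S=y)\le C\,\frac{f(y+1)+f(y-1)}{f(y)}.$$

Put $h=f^{1/4}$ and $H(y)=\sum_\pm|h(y\pm1)-h(y)|^4$. Then $f(y\pm1)\le8f(y)+8H(y)$, and

$$\int H\le2\int h'^4=K/128.$$

By (4), it follows that $\psi'^2\le C(1+\sqrt{H/f})$. Cauchy–Schwarz now gives

$$E(\psi^4\psi'^2)\le CK+C\Big(E\psi^8\int H\Big)^{1/2}\le CK.$$

Next let $\chi=\psi^3u$. Then $\|\chi\|_2^2=E\psi^6\le5K$ and $\|\chi'\|_2^2=E(3\psi^2\psi'-\psi^4/2)^2\le CK$. Apply Plancherel's theorem to $K=-2\int u'\chi$ and split the integral at $|\omega|=1/d$. This gives

$$K\le\sqrt{\eta I}\,\|\chi\|_2+\sqrt I\,d\,\|\chi'\|_2\le\sqrt{IK}\,\big(\sqrt{5\eta}+Cd\big).$$

Dividing by $\sqrt{IK}$ completes the proof. ∎

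### B.2 Upper bounds in Theorem 4.2

Appendix A proved that $\kappa\le1$ and that $\kappa(d)\to1$ as $d\to\infty$. For the remaining upper bounds we use

$$\operatorname{sinc}x\ge\tfrac12(1-x^2/\pi^2)+\tfrac13\mathbf 1(|x|\le1).\tag{8}$$

For $|x|\le1$, this follows from $\operatorname{sinc}x\ge5/6$. For $1<|x|\le\pi$, it follows from Euler's product for the sine and $\prod_{k\ge2}(1-k^{-2})=1/2$. For $|x|>\pi$, we have $|\sin x|\le|x|-\pi$, so $|\operatorname{sinc}x|\le(|x|-\pi)/\pi\le(x^2-\pi^2)/(2\pi^2)$.

Let $0<d\le1/2$. Lemma B.1 and (8) give

$$\frac{1-R_P(d)}{I}\ge\frac12-\frac{d^2\lambda}{2\pi^2}+\frac\eta3-0.401\,d\sqrt{K/I}.\tag{9}$$

By Lemma B.3, the last two terms sum to at least $\eta/3-Cd\sqrt\eta-Cd^2\ge-Cd^2$. Hence

$$R_P(d)-1\le\frac{d^2}{2\pi^2}(\lambda-\lambda_0)I,\qquad\lambda_0=\frac{\pi^2}{d^2}-C.$$

For small $d$ we have $\lambda_0\ge1$. The right side is positive only if $\lambda>\lambda_0$, and then Lemma B.2 applies. Therefore

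$$\kappa(d)\le\frac{d^2}{2\pi^2}e^{1-\lambda_0}\sup_{x\ge0}x(\lambda_0+x)e^{-x}\le Ce^{-\pi^2/d^2}.$$

This is the upper bound in (b).

For (c), the right side of (9) is at least $0.15-\lambda/(8\pi^2)$. Thus $R_P(d)-1\le I(\lambda-11.8)_+/78$. Lemma B.2 gives

$$\kappa(d)\le\frac{e^{-10.8}}{78}\sup_{x\ge0}(11.8x+x^2)e^{-x}\le\frac{e^{-10.8}}{78}\Big(\frac{11.8}{e}+\frac4{e^2}\Big)<2\times10^{-6}.$$

### B.3 Lower bounds in Theorem 4.2

Let $P_N$ be uniform on $\{a,2a,\dots,Na\}$, with posterior mean $m_N$. Put $\omega=2\pi/a$ and let $\varphi$ be the standard normal density. By Poisson summation,

$$F(y):=a\sum_{j\in\mathbb Z}\varphi(y-ja)=1+2\sum_{k\ge1}e^{-k^2\omega^2/2}\cos(k\omega y).$$

Define $\psi_a=-F'/F$ and

$$b(a,d)=E\psi_a(U+d)=\frac1a\int_0^aF(y)\psi_a(y+d)\,dy.$$

Note that $b(a,0)=b(a,a)=0$.

Fix $x\in(0,1)$ and let $j=\lceil xN\rceil$. For every $z$, we have $m_N(ja+z)-ja\to z-\psi_a(z)$ as $N\to\infty$. Apply Fatou's lemma to the nonnegative quantity $m_N(ja+z+d)-m_N(ja+z)$, with $x$ uniform and $z$ standard normal. This gives $\liminf_NdR_{P_N}(d)\ge d-b(a,d)$, and so

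$$\kappa(d)\ge-b(a,d)/d.\tag{10}$$

The function $b$ is smooth. At $(a,a)$, its derivative in the second argument is $a^{-1}\int_0^aF\psi_a'=a^{-1}\int_0^aF\psi_a^2>0$. Hence $b(a,d)<0$ when $a$ is slightly larger than $d$. This proves $\kappa(d)>0$ for every $d>0$ and completes (a).

As $\omega\to\infty$, put $A=2e^{-\omega^2/2}$. Uniformly in $y$,

$$F(y)-1=A\cos\omega y+O(A^2),\qquad\psi_a(y)=A\omega\sin\omega y+O(A^2\omega).$$

Since $\psi_a$ integrates to zero over a period, we may replace $F$ by $F-1$ in the integral defining $b$. Thus

$$b(a,d)=2\omega e^{-\omega^2}\sin(\omega d)+O(\omega e^{-3\omega^2/2}).$$

Choose $\omega=\pi/d+d/(2\pi)$. As $d\to0$, we have $\omega^2=\pi^2/d^2+1+o(1)$ and $\sin(\omega d)\sim-d^2/(2\pi)$. Equation (10) gives $\kappa(d)\ge\{1-o(1)\}e^{-1-\pi^2/d^2}$, which completes (b). ∎

### B.4 Proof of Theorem 4.4

Since $\operatorname{sinc}x\ge1-x^2/6$, Lemmas B.1 and B.2 give

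$$1-R_P(d)\ge I\Big\{1-0.7d-\frac{d^2}3\log\frac2I\Big\}.$$

The Cramér–Rao inequality gives $I\ge1/\operatorname{Var}(S)=1-r$. The braces are therefore at least $1-\xi\ge0$, and $1-R_P(d)\ge(1-r)(1-\xi)$. By reflection, the same bound holds at $-d$. The first claim now follows from (5) and (6), and the second from Theorem 4.3. ∎

## Appendix C: Proof of Theorem 5.2

Write the norm as $\|x\|^2=x^\top Ax$, and put $V(y)=V_1(y_1)+V_2(y_2)$. Fix $\delta\ne0$ and a nonzero vector $a$ with $a^\top A\delta=0$. Let the control law put mass $p$ at $ca$ and mass $1-p$ at $0$, where $0<c\le1$.

If the matched controls have mass $\tilde p$ at $ca$, then $\delta_M=\delta-(\tilde p-p)ca$. By orthogonality, the hypothesis forces $\tilde p=p$.

Put $L(y)=e^{V(y)-V(y-ca)}-1$. The control outcomes have density $(1+pL)e^{-V}$, and the posterior probability of $ca$ is $p+p(1-p)L/(1+pL)$. Hence $\tilde p=p$ means that

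$$E\left[\{1+pL(\epsilon)\}\frac{L(\epsilon+\delta)}{1+pL(\epsilon+\delta)}\right]=0\qquad\text{for all }p\in(0,1).$$

The value and the derivative at $p=0$ give

$$EL(\epsilon+\delta)=0,\qquad E\{L(\epsilon)L(\epsilon+\delta)\}=EL(\epsilon+\delta)^2.$$

Divide these by $c$ and $c^2$ respectively and let $c\to0$. With $h=a^\top\nabla V$, we obtain

$$Eh(\epsilon+\delta)=0,\qquad E\{h(\epsilon)h(\epsilon+\delta)\}=Eh(\epsilon+\delta)^2.\tag{11}$$

Dominated convergence justifies these limits, because $L>-1$, $\nabla V$ grows at most linearly, and $\epsilon$ has all exponential moments.

Let $k(\delta)=E\nabla V(\epsilon+\delta)=(k_1(\delta_1),k_2(\delta_2))$. Then $k_j(0)=0$ and $k_j'(0)=EV_j'(\epsilon_j)^2>0$. The first identity in (11) says that $k(\delta)$ is parallel to $A\delta$ for every $\delta\neq0$. Taking a small $\delta$ on a coordinate axis shows that $A$ is diagonal. It follows that

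$$\frac{k_1(\delta_1)}{A_{11}\delta_1}=\frac{k_2(\delta_2)}{A_{22}\delta_2}\qquad\text{whenever }\delta_1\delta_2\ne0.$$

Both sides must be constant, so $k$ is linear. Writing $Dk$ for its Jacobian and integrating by parts,

$$E\{h(\epsilon)h(\epsilon+\delta)\}=a^\top Dk(\delta)\,a=a^\top Dk(0)\,a=Eh(\epsilon)^2.$$

Together with (11), this gives $E\{h(\epsilon+\delta)-h(\epsilon)\}^2=0$. By continuity, $h(y+\delta)=h(y)$ for all $y$.

If $\delta_1\delta_2\ne0$, then $a_1a_2\ne0$. Differentiating in $y_j$ gives $V_j''(y_j+\delta_j)=V_j''(y_j)$. Since $\delta_j$ is arbitrary, each $V_j''$ is constant, and both errors are normal. ∎
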